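\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ex}{\mathbb{E}}

\title{Streaming Semidefinite Programs:\\ Fewer than $\sqrt n$ Passes for Any Number of Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider semidefinite programs (SDP) whose $m$ constraint matrices, each of size $n\times n$, arrive in a stream. Song, Ye and Zhang solve such programs to accuracy $\epsilon$ with $\wt O(\sqrt n\log(1/\epsilon))$ passes and $\wt O(m^2+n^2)$ space, and ask whether fewer passes suffice. Better barriers reduce the number of interior point iterations when $m\ll n$, but give no improvement when $m\ge n$.

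We give a randomized polynomial-time algorithm that uses the same space and makes $\wt O(n^{1/2-c}\log(1/\epsilon))$ passes for \emph{every} $m$, including the balanced case $m=\Theta(n)$. Here $c>0$ is a very small absolute constant. We assume linearly independent constraints and a nonempty feasible region of known radius, and we count space in real numbers under exact arithmetic. The algorithm runs polynomially many iterations of gradient descent without reading the stream and without knowing its own iterates. A modified barrier makes this possible on worst-case inputs. Under the same assumptions, we also solve SDP in $\wt O(m+n^2)$ space with $O(\sqrt n(1+m^2/n^2)\log(n/\epsilon))$ passes.
\end{abstract}

\section{Introduction}

Semidefinite programming (SDP) is a basic primitive of convex optimization, and it underlies many approximation algorithms, such as the one for max-cut~\cite{gw95}. We use the following form of the problem.

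\begin{definition}[SDP instance]\label{def:sdp}
The input consists of linearly independent symmetric matrices $A_1,\dots,A_m\in\R^{n\times n}$, a symmetric matrix $C\in\R^{n\times n}$ and a vector $b\in\R^m$. The task is to solve
\begin{align*}
\max_X~\langle C,X\rangle\quad\mathrm{s.t.}\quad \langle A_i,X\rangle=b_i~~\forall i\in[m],\qquad X\succeq0 .
\end{align*}
The program is feasible, and we are given $R$ such that $\|X\|\le R$ for all feasible $X$.
\end{definition}

A dense instance has $\Theta(mn^2)$ entries, while a solution has only $O(n^2)$. This makes SDP a natural problem for the streaming model, where an algorithm with small memory scans the input several times. Linear programs have been studied in this model in, for example,~\cite{akz19,lsz23}. For SDP, Song, Ye and Zhang~\cite{syz23} implement each iteration of an interior point method (IPM) with $O(1)$ passes by sketching the Hessian. They obtain $O(\sqrt n\log(n/\epsilon))$ passes and $\wt O(m^2+n^2)$ space, and pose the improvement of each bound as an open problem.

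The natural way to save passes is to save iterations. Cutting plane methods take $\wt O(m)$ iterations~\cite{jlsw20}, the hybrid barrier takes $\wt O((mn)^{1/4})$~\cite{a00,hjs22}, and the recent matrix Lee--Sidford barrier of Song and Zhang takes $\wt O(\sqrt m)$~\cite{sz26a}. None of these is below $\sqrt n$ when $m\ge n$. A smaller barrier parameter is not available there, since every self-concordant barrier for the orthant $\R^n_{\ge0}$ has parameter at least $n$~\cite{nn94}. For $m=\Theta(n)$, Song and Zhang~\cite{sz26b} obtain running time $n^{3.25+o(1)}$ by recomputing the exact slack only $\wt O(n^{1/4})$ times. However, their $\wt O(\sqrt n)$ iterations still read adaptively sampled entries of the stored input. This leaves the following question.
\begin{center}
{\it Can every SDP be solved to high accuracy in $\wt O(m^2+n^2)$ space\\ with polynomially fewer than $\sqrt n$ passes?}
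\end{center}
We show that it can.

\subsection{Our Results}

Both results hold in the real-number model of Section~\ref{sec:prelim}. We make no claim about bit complexity.

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
There is an absolute constant $c>0$ such that, for all $m$ and $n$, an SDP instance (Definition~\ref{def:sdp}) can be solved to accuracy $\epsilon$ with probability $1-1/\poly(n)$ using $\wt O(n^{1/2-c}\log(1/\epsilon))$ passes, $\wt O(m^2+n^2)$ space and polynomial time.
\end{theorem}

The space and the accuracy are those of~\cite{syz23}. To our knowledge, this is the first pass bound polynomially below $\sqrt n$ for $m=\Theta(n)$. The value of $c$ given by the proof is tiny, so the content of the theorem is that $1/2$ is not the right exponent. For $m\le n^{1-2c}$, the iteration count of~\cite{sz26a} is already at most our pass bound.

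Each pass only evaluates linear functions of the input. Hence the theorem also holds when the matrices arrive as entrywise updates in any order.

Our second result addresses the question about space. It matches the pass bound of~\cite{syz23} for $m\le n$, and does not store the Hessian for larger $m$.

\begin{theorem}[Smaller space]\label{thm:space}
An SDP instance (Definition~\ref{def:sdp}) can be solved with the guarantee of Theorem~\ref{thm:main} using $O(\sqrt n(1+m^2/n^2)\log(n/\epsilon))$ passes, $\wt O(m+n^2)$ space and polynomial time.
\end{theorem}

\subsection{Technique Overview}

Suppose that $m=n$, and let $h$ be a small power of $n$. We multiply the path parameter by about $1+\sqrt{h/n}$ at a time, which replaces $\sqrt h$ ordinary steps. Such a step can change the slack by a large factor, but only in few directions. This phenomenon is also used in~\cite{cls19,jkl20,sz26b}. For us it implies that $\poly(h)$ iterations of gradient descent return to the central path. We must run all of them with $\wt O(1)$ passes.

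\paragraph{Iterating on vectors we do not know.}
A gradient can be assembled from bilinear maps such as $\cT(d,x)=\sum_i d_iM_ix$, where the $M_i$ are normalized constraint matrices. Call $\theta=\|\sum_iM_i^2\|$ their leverage. We show that $\cT(d,x)\approx W\sigma$. Here $\sigma$ has length $n\poly(h)$ and is computed from sketches of $d$ and $x$ of length $\theta\poly(h)$. The matrix $W$ depends only on the input and the random bits, but it is too large to store.

However, a later bilinear operation needs only a sketch $JW\sigma$ of the result. The table $JW$ has $\theta n\poly(h)$ entries and can be computed in advance. So if $\theta\le n^{1-\Omega(1)}$, the entire descent can be run on tables, and only the last iterate has to be recovered from the stream. Representing vectors by coefficients over data is an idea from sampling-based linear algebra~\cite{fkv04,t19}, and sketched tensor contractions appear in~\cite{wtsa15}.

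\paragraph{Keeping the leverage small.}
The leverage can be $\Theta(n)$, as it is for one second-order cone written as an arrow matrix. It can also become large in new directions as the slack moves. We therefore change the barrier in two ways.

First, we split off a subspace of dimension $n^{1-\Omega(1)}$, after which the remaining block $P$ of the slack has small leverage. We give the Schur complement of $P$ a large weight, so that it barely moves during a long step. Second, we add a multiple of $\tr[P^{-1}]$, which increases the curvature in any direction where $P$ becomes small. We prove that the leverage then stays below $n^{1-\Omega(1)}$ while the path parameter doubles. Both terms are small enough to be switched on and off with $O(\sqrt{n/h})$ ordinary steps.

Weighted Schur complements are standard in barriers for homogeneous cones~\cite{gt98}, and the inverse trace is the potential of~\cite{bss12}. Adding weight to permit longer steps is due to M\k{a}dry~\cite{m13}. Our splitting step is a matrix analogue of the leverage reduction in~\cite{clm15}.

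\paragraph{Heavy columns.}
The block that couples $P$ to its Schur complement has small leverage in every row, but a few of its columns may have large leverage. We treat these columns exactly, which multiplies the number of tables. To pay for this we use two sketch lengths, and arrange the computation so that the long sketches meet only a few matrices $W$.

\subsection{Open Problems}

\paragraph{The Right Exponent.} We have not optimized $c$, and we do not know the optimal number of passes for $m=\Theta(n)$.

\paragraph{Finite Precision.} It would be useful to have versions of both theorems that count bits. The proof of Theorem~\ref{thm:space} uses exact arithmetic in an essential way.

\section{Preliminary}\label{sec:prelim}

We write $\|A\|$, $\|A\|_F$ and $\|A\|_1$ for the spectral, Frobenius and Schatten $1$-norms. We identify a quadratic form $Q$ with its matrix and write $\|d\|_Q=Q(d)^{1/2}$. A star denotes the adjoint of a linear map. Let $N=\max\{m,n\}$, and note that $m\le n^2$ by independence. The notation $\wt O$ hides factors polynomial in $\log n$ and $\log\log(1/\epsilon)$.

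A word holds one real number. Arithmetic, elementary functions, Gaussian samples and spectral decompositions of stored matrices are exact and have polynomial cost. We store $b$ and $C$.

A \emph{query} is a linear function of the entries of $A_1,\dots,A_m$ whose coefficients can be computed from memory in polynomial time and $\wt O(N^2)$ scratch space. One pass answers $k$ queries with $k$ further words. A matrix is \emph{streamed} if its entries are queries. Multiplying a stored vector by a streamed matrix, on either side, takes one pass.

For quadratic forms $Z\succeq0$ and $Q\succ0$ on $\R^m$, let $\lev_Q(Z)=\tr[Q^{-1}Z]$.

\begin{fact}\label{fact:lev}
Let $Z\preceq aQ$. Then $\lev_Q(Z)\le a\cdot\rank Z$. If moreover $Q_0\succ0$ satisfies $Q_0\preceq a'Q$ on a subspace of codimension $k$, then $\lev_Q(Z)\le ak+a'\lev_{Q_0}(Z)$.
\end{fact}
\begin{proof}
The eigenvalues of $Q^{-1}Z$ lie in $[0,a]$, which gives the first claim. For the second, extend a $Q$-orthonormal basis of the subspace to $\R^m$ and sum $Z$ over this basis. The $k$ added vectors contribute at most $ak$. The others contribute at most $a'$ times the $Q_0$-trace of $Z$ on the subspace.
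\end{proof}

\subsection{Initialization and Correctness Guarantee}

\begin{lemma}[{\cite[Section 9]{jkl20}}]\label{lem:init}
Given an SDP instance and $0<\epsilon'\le1$, define an auxiliary instance by
\begin{align*}
\bar A_i&=\diag(A_i,\,0,\,b_i/R-\tr[A_i])\quad(i\in[m]), & \bar A_{m+1}&=\diag(I,1,0),\\
\bar C&=\diag(\epsilon'C/\|C\|,\,0,\,-1), & \bar b&=(b/R,\,n+1),
\end{align*}
where $C/\|C\|$ is read as $0$ if $C=0$. The identity matrix is primal feasible, and the dual point $(0,\dots,0,1)$ has slack $\diag(I-\epsilon'C/\|C\|,1,1)$. If $\bar X$ is feasible and has duality gap at most $\epsilon'^2$, then $R$ times its leading $n\times n$ block is a matrix $\wh X\succeq0$ with
\begin{align}\label{eq:guarantee}
\langle C,\wh X\rangle\ge\mathrm{OPT}-\epsilon'\|C\|R,\qquad
\sum_{i}|\langle A_i,\wh X\rangle-b_i|\le4n\epsilon'\Big(R\sum_{i}\|A_i\|_1+\|b\|_1\Big).
\end{align}
\end{lemma}

\subsection{Subspace Embedding}

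\begin{lemma}[{\sf TensorSRHT}~\cite{akk20}]\label{lem:ose}
Let $Z$ have at most $p^2$ rows and $k$ columns, where $p,k\le\poly(n)$, and let $1/\poly(n)\le\delta<1$. There is a random matrix $\Psi$, independent of $Z$, with $\wt O(k/\delta^2)$ rows and a description of $\wt O(p+k/\delta^2)$ words, such that
\begin{align*}
(1-\delta)Z^\top Z\preceq(\Psi Z)^\top\Psi Z\preceq(1+\delta)Z^\top Z
\end{align*}
with probability $1-1/\poly(n\log(1/\epsilon))$.
\end{lemma}

If $Z$ is streamed, so is $\Psi Z$. For $p,k=O(N)$ and $\delta=0.1$, one pass and $\wt O(N^2)$ space therefore give an approximation of $Z^\top Z$, as in~\cite{syz23}. We call it an \emph{estimate}. By a union bound, we may assume that every embedding we draw succeeds.

\section{Our Algorithm and Analysis}

From now on $A_i,b,C,m,n$ refer to the auxiliary instance, except in the output guarantee. Its constraints are again linearly independent. We assume that $n$ exceeds a large absolute constant, since otherwise the input fits in memory. Let $H(d)=\sum_id_iA_i$ and $S(y)=H(y)-C$. Set
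\begin{align*}
\kappa=n^{1/32},\qquad h=n^{2c},\qquad\beta=1/\kappa,\qquad w=h^{30},\qquad T=\lceil\sqrt{n/h}\,\rceil .
\end{align*}
The constant $c$ is fixed in Lemma~\ref{lem:long}, and it is small enough that $h^{32}\le\kappa$. Exponents in $h^{O(1)}$ never depend on $c$.

An \emph{epoch} starts at a point $y_0$ near the minimizer of $\eta b^\top y-\log\det S(y)$ and doubles $\eta$. By an implicit congruence we assume $S(y_0)=I$. The epoch chooses an orthogonal decomposition $\R^n=\cV_1\oplus\cV_2$ with $r:=\dim\cV_2\le n/\kappa$. In particular,
\begin{align}\label{eq:wr}
wr\log n\le n/h .
\end{align}
In the corresponding block form, let $P=S_{11}$ and $D=S_{22}-S_{21}P^{-1}S_{12}$. For $t\in[1,2]$ and $s\in[0,1]$, define on $\{y:S(y)\succ0\}$
\begin{align*}
\ell(y)&=\eta b^\top(y-y_0),\qquad \Xi(y)=\beta\tr[P^{-1}]-(w-1)\log\det D,\\
F_{t,s}(y)&=t\,\ell(y)-\log\det S(y)+s\,\Xi(y).
\end{align*}
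Section~\ref{sec:barrier} defines a local form $Q$, which is half the Hessian of $F_{t,s}$, and an absolute constant $\rho\in(0,1]$. We say that $y$ is \emph{centered} for $F_{t,s}$ if $\|\nabla F_{t,s}(y)\|_{Q^{-1}}\le\rho/4$. Each epoch starts with $y_0$ centered for $F_{1,0}$.

\begin{algorithm}[!ht]\caption{A streaming SDP solver with long steps.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{LongStepSDP}{$A_1,\dots,A_m,b,C,R,\epsilon$}\Comment{Theorem~\ref{thm:main}}
\State Form the auxiliary instance with $\epsilon'=\rho\epsilon/(8\sqrt n)$; $y\gets(0,\dots,0,1)$; $\eta\gets1$
\While{$\eta<2n/\epsilon'^2$}
\State $y_0\gets y$; choose $\cV_1,\cV_2$\Comment{Lemma~\ref{lem:split}}
\State {\bf for} $s=1/T,2/T,\dots,1$ {\bf do} $y\gets\textsc{Center}(F_{1,s},y)$\Comment{Lemma~\ref{lem:ramp}}
\For{$t=1+1/T,1+2/T,\dots,2$}
\State $y\gets\textsc{LongStep}(F_{t,1},y)$\Comment{Lemma~\ref{lem:long}}
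\State $y\gets\textsc{Center}(F_{t,1},y)$\Comment{Lemma~\ref{lem:short}}
\EndFor
\State {\bf for} $s=1-1/T,1-2/T,\dots,0$ {\bf do} $y\gets\textsc{Center}(F_{2,s},y)$\Comment{Lemma~\ref{lem:ramp}}
\State $\eta\gets2\eta$
\EndWhile
\State Recover $\wh X$ from a Newton step at $y$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Main Result}

\begin{theorem}[Main result, formal version of Theorem~\ref{thm:informal}]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Given an SDP instance (Definition~\ref{def:sdp}) and $0<\epsilon\le0.01$, with probability $1-1/\poly(n)$ Algorithm~\ref{alg:main} outputs $\wh X\succeq0$ such that
\begin{align*}
\langle C,\wh X\rangle\ge\mathrm{OPT}-\epsilon\|C\|R,\qquad
\sum_{i}|\langle A_i,\wh X\rangle-b_i|\le4n\epsilon\Big(R\sum_{i}\|A_i\|_1+\|b\|_1\Big).
\end{align*}
In the model of Section~\ref{sec:prelim}, it uses $\wt O(n^{1/2-c}\log(1/\epsilon))$ passes, $\wt O(m^2+n^2)$ words and $\poly(n,\log(1/\epsilon))$ time.
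\end{theorem}
\begin{proof}
{\bf Proof of Space.} Between subroutine calls we keep $O(1)$ vectors and $n\times n$ matrices. Each subroutine uses $\wt O(N^2)$ words.

{\bf Proof of Passes.} There are $O(\log(n/\epsilon))$ epochs. Choosing $\cV_1,\cV_2$ takes $\wt O(\kappa^{15})=\wt O(T)$ passes by Lemma~\ref{lem:split}. The two loops over $s$ take $O(T)$ passes by Lemma~\ref{lem:ramp}. Each long step takes $\wt O(1)$ passes and ends within $O(1)$ of the minimum value, by Lemma~\ref{lem:long}. The following call to \textsc{Center} then takes $O(1)$ passes by Lemma~\ref{lem:short}. So an epoch takes $\wt O(T)=\wt O(n^{1/2-c})$ passes.

{\bf Proof of Runtime.} Each pass answers polynomially many queries, and the work between passes is polynomial.

{\bf Proof of Correctness.} For $s=0$ we have $Q(d)=\frac12\|S^{-1/2}H(d)S^{-1/2}\|_F^2$. Since $I$ is primal feasible, the initial gradient is $d\mapsto\langle I-S^{-1},H(d)\rangle$. Its $Q^{-1}$-norm is at most $\sqrt2\|S-I\|_F\le\epsilon'\sqrt{2n}\le\rho/4$. So the first epoch starts at a centered point, and each epoch ends at a centered point for the next.

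At the end, let $g$ be the gradient of $\eta b^\top y-\log\det S(y)$, let $d=-(2Q)^{-1}g$, and put
\begin{align*}
\bar X=\eta^{-1}\big(S^{-1}-S^{-1}H(d)S^{-1}\big).
\end{align*}
This matrix satisfies the equality constraints. Also $\|S^{-1/2}H(d)S^{-1/2}\|\le1/2$, so $\bar X\succ0$ and $\langle\bar X,S\rangle\le2n/\eta\le\epsilon'^2$. Thus \eqref{eq:guarantee} applies.

We approximate $d$ by iterating $d\gets d-\wt Q^{-1}(Qd+g/2)$, where $\wt Q$ is an estimate of $Q$. After $O(\log(n/\epsilon))$ passes this gives a matrix between $(1-\frac{\epsilon}{2n})\bar X$ and $(1+\frac{\epsilon}{2n})\bar X$. The leading block of $\bar X$ has trace at most $n$, so $\wh X$ changes by at most $\epsilon R/2$ in Schatten $1$-norm. Since $\epsilon'\le\epsilon/2$, both guarantees hold.
\end{proof}

\subsection{Rewrite Barrier}\label{sec:barrier}

Fix a strictly feasible $y$, and put $\beta_s=s\beta$ and $w_s=1+s(w-1)$. Define matrices $M,E,G$, linear in $d$, by
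\begin{align*}
U=\begin{bmatrix}P^{-1/2}&-P^{-1}S_{12}D^{-1/2}\\0&D^{-1/2}\end{bmatrix},\qquad
U^\top H(d)U=\begin{bmatrix}M(d)&E(d)\\E(d)^\top&G(d)\end{bmatrix}.
\end{align*}
Note that $U^\top SU=I$. We often omit the argument $d$. Let
\begin{align*}
B_1=\big[\sqrt{\beta_s}\,MP^{-1/2},~\sqrt{w_s}\,E\big],\qquad B=\big[M/\sqrt2,~B_1\big],\qquad
Q(d)=\|B\|_F^2+\frac{w_s}2\|G\|_F^2 .
\end{align*}
We have $Q(d)\ge\frac12\|U^\top H(d)U\|_F^2$, with equality if $s=0$. In particular $Q\succ0$.

\begin{fact}\label{fact:bregman}
Let $\psi(x)=x-\log(1+x)$ and $K=E^\top(I+M)^{-1}E$. The point $y+d$ is strictly feasible if and only if $I+M\succ0$ and $I+G-K\succ0$. In that case $F_{t,s}(y+d)=F_{t,s}(y)+\nabla F_{t,s}(y)^\top d+\Delta(d)$, where
\begin{align}
\nabla F_{t,s}(y)^\top d&=t\,\nabla\ell^\top d-\tr[M]-\beta_s\tr[P^{-1}M]-w_s\tr[G],\label{eq:grad}\\
\Delta(d)&=\tr\psi(M)+\tr[B_1^\top(I+M)^{-1}B_1]+w_s\tr\psi(G-K).\label{eq:delta}
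\end{align}
The functions $F_{t,s}$ and $\Delta-\tr\psi(M)$ are convex.
\end{fact}
\begin{proof}
We have $F_{t,s}=t\ell-\log\det P+\beta_s\tr[P^{-1}]-w_s\log\det D$. At $y+d$, the matrices $P$ and $D$ become $P^{1/2}(I+M)P^{1/2}$ and $D^{1/2}(I+G-K)D^{1/2}$. Now substitute
\begin{align*}
(I+M)^{-1}&=I-M+M(I+M)^{-1}M,\\
-\log\det(I+G-K)&=-\tr[G]+\tr[K]+\tr\psi(G-K).
\end{align*}
The first term of \eqref{eq:delta} is the first-order remainder of $-\log\det P$. The other two form the remainder of $\beta_s\tr[P^{-1}]-w_s\log\det D$. All are nonnegative at every base point, which proves convexity.
\end{proof}

We will also use the following Taylor estimate, valid when $\|G\|_F+\tr[K]\le1/2$:
\begin{align}\label{eq:taylor}
\big|\tr\psi(G-K)-\tfrac12\|G\|_F^2\big|=O\big(\|G\|_F^3+\|G\|_F\tr[K]+\tr[K]^2\big).
\end{align}

\begin{lemma}[Short steps]\label{lem:short}
There is an absolute constant $\rho\in(0,1]$ such that the following hold for $F=F_{t,s}$.
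\begin{enumerate}
\item $\nabla^2F(y)=2Q$, and $\Delta(d)\ge\frac\rho2\|d\|_Q$ whenever $\|d\|_Q\ge\rho$.
\item If $y$ is centered, then $F$ has a minimizer within $Q$-distance $\rho$ of $y$, and $F(y)\le\min F+1$.
\item There is a procedure \textsc{Center} that stops only at a centered point. Each of its iterations takes $O(1)$ passes and $\wt O(N^2)$ words, and each but the last decreases $F$ by $\Omega(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $w_s\ge1$, the Frobenius norms of $M,E,G$ are $O(\|d\|_Q)$. By \eqref{eq:delta} and \eqref{eq:taylor}, $\Delta(d)=(1+O(\|d\|_Q))Q(d)$ for small $\|d\|_Q$, with an absolute implied constant. Choose $\rho$ so that $\|d\|_Q\le\rho$ implies feasibility and $\frac12Q(d)\le\Delta(d)\le\frac32Q(d)$. Part 1 follows by convexity.

If $y$ is centered, Part 1 gives $F(y+d)>F(y)$ for $\|d\|_Q\ge\rho$. Inside this ball, $F(y+d)\ge F(y)-\rho^2/4$. This proves Part 2.

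For Part 3, compute $S(y)$, the gradient $g$ and an estimate $\wt Q$ of $Q$. Let $\lambda=\|g\|_{\wt Q^{-1}}$. If $\lambda\le\rho/5$, then $y$ is centered and we stop. Otherwise we move by $d=-\frac{\rho}{20\lambda}\wt Q^{-1}g$. Then $g^\top d\le-\rho^2/100$ and $\Delta(d)\le\rho^2/240$.
\end{proof}

\begin{lemma}[Bounds within an epoch]\label{lem:bounds}
Each $F_{t,s}$ has a minimizer. Every point centered for $F_{t,s}$ satisfies
\begin{align*}
\tr[S]+\beta_s\tr[P^{-1}]+|\ell|=O(n),\qquad\|\nabla\ell\|_{Q^{-1}}=O(\sqrt n).
\end{align*}
If $s=0$, it also satisfies $\tr[S^{-1}]=O(n)$.
\end{lemma}
\begin{proof}
Since $y_0$ is centered for $F_{1,0}$ and $S(y_0)=I$, every feasible $y$ satisfies
\begin{align}\label{eq:ell}
|\ell(y)-\tr[S-I]|\le\tfrac14\|S-I\|_F\le\tfrac14(\tr[S]+n).
\end{align}
Hence $t\ell\ge\frac34\tr[S]-O(n)$. Next, $\log\det S\le\frac14\tr[S]+n$. By $D\preceq S_{22}$ and \eqref{eq:wr},
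\begin{align*}
(w_s-1)\log\det D\le wr\log(1+\tr[S])\le\tfrac14\tr[S]+O(n).
\end{align*}
Together these give $F_{t,s}\ge\frac14\tr[S]+\beta_s\tr[P^{-1}]-O(n)$. The function also tends to infinity at the boundary, so it has a minimizer. A centered point has value at most $F_{t,s}(y_0)+1\le n+1$. With \eqref{eq:ell}, this proves the first bound.

By Cauchy--Schwarz, the last three terms of \eqref{eq:grad} form a functional of squared $Q^{-1}$-norm at most $2n+\beta_s\tr[P^{-1}]+2w_sr=O(n)$. This proves the second bound.

For $s=0$, applying the gradient at $y$ to $y_0-y$ gives
\begin{align*}
|t\ell(y)+\tr[S^{-1}]-n|\le\tfrac14\|S^{-1}-I\|_F\le\tfrac14(\tr[S^{-1}]+n),
\end{align*}
which proves the third.
\end{proof}

\begin{lemma}[Switching the barrier]\label{lem:ramp}
Each loop over $s$ in Algorithm~\ref{alg:main} takes $O(T)$ iterations of \textsc{Center}.
\end{lemma}
\begin{proof}
More generally, let $F^{(j)}=F^{(0)}+\frac jk\Phi$, $0\le j\le k$, be functions of the family. Suppose that $y^{(0)}$ is centered for $F^{(0)}$ and $y^{(j)}=\textsc{Center}(F^{(j)},y^{(j-1)})$. By Lemma~\ref{lem:short}, Part 2,
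\begin{align*}
F^{(j)}(y^{(j-1)})-F^{(j)}(y^{(j)})\le1+\big(\Phi(y^{(j-1)})-\Phi(y^{(j)})\big)/k .
\end{align*}
Summing over $j$ bounds the number of iterations by
\begin{align}\label{eq:telescope}
O\big(k+(\Phi(y^{(0)})-\Phi(y^{(k)}))/k\big).
\end{align}
In our two loops, $k=T$ and $\Phi=\pm\Xi$. In both cases, the difference in \eqref{eq:telescope} is the value of $\Xi$ at the endpoint with $s=0$ minus its value at the endpoint with $s=1$.

We have $P^{-1}\preceq(S^{-1})_{11}$ and $D^{-1}=(S^{-1})_{22}$. So by Lemma~\ref{lem:bounds} and \eqref{eq:wr}, the former value is $O(n/\kappa+wr\log n)=O(n/h)$. The latter is at least $-O(wr\log n)$. Thus \eqref{eq:telescope} is $O(T)$.
\end{proof}

\subsection{Leverage Reduction}

\begin{lemma}[Splitting]\label{lem:split}
With $\wt O(\kappa^{15})$ passes and $\wt O(N^2)$ words, we can find $\cV_1,\cV_2$ with $r\le n/\kappa$ and the following property. Let $Q_0(d)=\|H_{11}(d)\|_F^2+n^{-2}\|H(d)\|_F^2$. Every orthogonal projector $\Pi$ on $\cV_1$ satisfies
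\begin{align}\label{eq:split}
\lev_{Q_0}\big(\|H_{11}\Pi\|_F^2\big)\le\frac{2\kappa^2N}{n}\rank\Pi+\frac{2N}{\kappa^{15}} .
\end{align}
\end{lemma}
\begin{proof}
Start with $\cV_1=\R^n$ and proceed in rounds. For the current $\cV_1$, let
\begin{align*}
\Sigma=\sum_{i,j}(Q_0^{-1})_{ij}H_{11}(e_i)H_{11}(e_j),
\end{align*}
so that the left side of \eqref{eq:split} is $\tr[\Pi\Sigma]$. Compute an estimate $\wt Q_0$, and then estimate the Gram matrix of the vertical stack of the matrices $H_{11}(\wt Q_0^{-1/2}e_i)$. This takes two passes and gives $\frac12\Sigma\preceq\wt\Sigma\preceq2\Sigma$.

Let $\Pi_0$ project onto the eigenvectors of $\wt\Sigma$ with eigenvalue above $\theta_0:=\kappa^2N/n$. If $\tr[\Pi_0\wt\Sigma]\le N/\kappa^{15}$, we stop. Then \eqref{eq:split} holds because $\wt\Sigma\preceq\theta_0I+\Pi_0\wt\Sigma\Pi_0$. Otherwise we move the range of $\Pi_0$ into $\cV_2$. The new form is at most $Q_0-\|H_{11}\Pi_0\|_F^2$, so by concavity $\log\det Q_0$ drops by at least
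\begin{align*}
\tr[\Pi_0\Sigma]\ge\tfrac12\max\{N/\kappa^{15},~\theta_0\rank\Pi_0\}.
\end{align*}
The second term of $Q_0$ limits the total drop to $m\log(1+n^2)$. Hence there are $O(\kappa^{15}\log n)$ rounds, and $r=O(n\log n/\kappa^2)\le n/\kappa$.
\end{proof}

The decomposition is chosen only once per epoch. The next lemma shows that it controls the leverage at every long step of that epoch.

\begin{lemma}[Row leverage]\label{lem:lev}
If $y$ is centered for $F_{t,1}$, then $\lev_Q(\|B^\top u\|_2^2)=O(N/\kappa)$ for every unit vector $u\in\cV_1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:bounds}, $\tr[S]=O(n)$ and $\tr[P^{-1}]=O(\kappa n)$. Let $\Pi_-$ and $\Pi_+$ project onto the eigenvectors of $P$ with eigenvalue below $\kappa^{-2}$ and above $\kappa^4$, respectively. Their ranks are $O(n/\kappa)$ and $O(n/\kappa^4)$.

{\bf First Step.} The part
\begin{align*}
\tfrac12\|\Pi_-Mu\|_2^2+\beta\|P^{-1/2}\Pi_-Mu\|_2^2+w\|E^\top u\|_2^2
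\end{align*}
of $\|B^\top u\|_2^2$ is at most $Q$ and has rank at most $\rank\Pi_-+r$. By Fact~\ref{fact:lev}, it contributes $O(n/\kappa)$. The remaining part is at most $2\kappa\|(I-\Pi_-)Mu\|_2^2$.

Write $u=u'+u''$, where $u'$ is the component on eigenvalues of $P$ below $\kappa^{-3}$. It suffices to show that $\lev_Q=O(N/\kappa^2)$ for both
\begin{align*}
Z'=\|Mu'\|_2^2\qquad\text{and}\qquad Z''=\|(I-\Pi_-)Mu''\|_2^2 .
\end{align*}

{\bf Second Step.} The form $Z'$ has rank at most $n$, and
\begin{align*}
Z'\le\|MP^{-1/2}\|_F^2\,\|P^{1/2}u'\|_2^2\le\kappa^{-2}Q.
\end{align*}
So $\lev_Q(Z')\le n/\kappa^2$.

{\bf Third Step.} Since $M=P^{-1/2}H_{11}P^{-1/2}$, we have $Z''\le\kappa^2\|H_{11}x\|_2^2$ for $x=P^{-1/2}u''$, and $\|x\|_2^2\le\kappa^3$. By \eqref{eq:split} with rank one and $n=\kappa^{32}$,
\begin{align*}
\lev_{Q_0}(Z'')=O(N/\kappa^{10}).
\end{align*}
It remains to compare $Q_0$ with $Q$. Let $Z_+=2\|H_{11}\Pi_+\|_F^2$. Then
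\begin{align*}
\|H_{11}\|_F^2&\le\|(I-\Pi_+)H_{11}(I-\Pi_+)\|_F^2+Z_+\le\kappa^8\|M\|_F^2+Z_+,\\
\|H\|_F^2&\le\|S\|^2\,\|U^\top HU\|_F^2\le O(n^2)\,Q.
\end{align*}
Thus $Q_0\preceq O(\kappa^8)Q+Z_+$. By \eqref{eq:split}, $\lev_{Q_0}(Z_+)=O(N/\kappa^2)$. Hence $Z_+\preceq Q_0/2$ on a subspace of codimension $O(N/\kappa^2)$, and $Q_0\preceq O(\kappa^8)Q$ on that subspace. As $Z''\preceq2Q$, Fact~\ref{fact:lev} gives
\begin{align*}
\lev_Q(Z'')=O(N/\kappa^2+\kappa^8\cdot N/\kappa^{10})=O(N/\kappa^2). \tag*{\qedhere}
\end{align*}
\end{proof}

\subsection{A Long Step as Gradient Descent}\label{sec:gd}

In this subsection and the next two, $y$ is centered for $F_{t-1/T,1}$. We write $F=F_{t,1}$ and $g=\nabla F(y)$, and take all local quantities at $y$. Because $w$ is large, we can replace the last term of \eqref{eq:delta} by a quadratic. Define
\begin{align*}
f(d)&=\tr\psi(M)+\tr[B_1^\top(I+M)^{-1}B_1]+\frac w2\|G\|_F^2,\qquad\phi(d)=g^\top d+f(d),\\
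\Omega&=\{d:~\|d\|_Q\le2h^3,~I+M(d)\succeq\tfrac12h^{-4}I\}.
\end{align*}
The function $f$ is convex on $\{d:I+M\succ0\}$, and the set $\Omega$ is convex. On $\Omega$ we have $\|G\|_F=O(h^{-12})$ and $\tr[K]=O(h^{-20})$. So $y+d$ is strictly feasible, and \eqref{eq:taylor} gives
\begin{align}\label{eq:model}
|f(d)-\Delta(d)|=O(h^{-2})\le1\qquad\text{for all }d\in\Omega.
\end{align}
Differentiating $f$ and using $(I+M)^{-1}=I-M(I+M)^{-1}$, we obtain
\begin{align}\label{eq:nu}
\nabla f(d)=2Qd-\nu(d),\qquad\nu(d):=2B^*\big(M(I+M)^{-1}B\big)+M^*(YY^\top),
\end{align}
where $Y=(I+M)^{-1}B_1$.

\begin{lemma}\label{lem:gd}
We have $\|g\|_{Q^{-1}}=O(\sqrt h)$. Moreover, there are an absolute constant $a$, and a step size $\alpha$ and an integer $k_0\le h^a$ depending only on $h$, with the following property. Any sequence
\begin{align*}
d_0=0,\qquad d_{i+1}=d_i-\alpha\big(Q^{-1}\nabla\phi(d_i)+\varepsilon_i\big),\qquad\|\varepsilon_i\|_Q\le h^{-a},
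\end{align*}
stays in $\Omega$ for $k_0$ steps, and $F(y+d_{k_0})\le\min F+4$.
\end{lemma}
\begin{proof}
{\bf First Step.} We locate the minimizer. Let $y_t$ minimize $F_{t,1}$, and let $d^*=y_t-y$. Differentiating the optimality condition and applying Lemma~\ref{lem:bounds} at $y_t$ gives
\begin{align*}
-\frac{\mathrm d}{\mathrm dt}\ell(y_t)=\nabla\ell^\top\big(\nabla^2F_{t,1}(y_t)\big)^{-1}\nabla\ell=O(n).
\end{align*}
By Lemmas~\ref{lem:short} and~\ref{lem:bounds}, we also have $|\ell(y)-\ell(y_{t-1/T})|=O(\sqrt n)$. Since $g=\nabla F_{t-1/T,1}(y)+\nabla\ell/T$, it follows that $\|g\|_{Q^{-1}}=O(\sqrt h)$ and
\begin{align*}
\Delta(d^*)\le-g^\top d^*\le\frac\rho4\|d^*\|_Q+\frac{\ell(y)-\ell(y_t)}T\le\frac\rho4\|d^*\|_Q+O(h).
\end{align*}
Part 1 of Lemma~\ref{lem:short} now yields $\|d^*\|_Q=O(h)$ and $-g^\top d^*=O(h)$.

For $\varphi\in\{f,\Delta\}$, the function $\varphi-\tr\psi(M)$ is convex and minimized at $0$. Therefore
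\begin{align}\label{eq:inner}
\nabla\varphi(d)^\top d\ge\tr[M^2(I+M)^{-1}].
\end{align}
Whenever the left side is $O(h^{13/4})$, this forces $I+M\succeq h^{-4}I$. Since $\nabla\Delta(d^*)=-g$, we get $d^*\in\Omega$.

{\bf Second Step.} Run the gradient flow $\dot z=-Q^{-1}\nabla\phi(z)$ from $0$ for time $\tau=h^{9/4}$. Since $\phi$ is convex, $\|\nabla\phi(z)\|_{Q^{-1}}$ does not increase along the flow, and
\begin{align*}
\phi(z(\tau))\le\phi(d^*)+\|d^*\|_Q^2/(2\tau)\le\phi(d^*)+1.
\end{align*}
Throughout the flow, $\|z\|_Q=O(\tau\sqrt h)=O(h^{11/4})$ and $\nabla f(z)^\top z=O(h^{13/4})$. By \eqref{eq:inner}, $I+M(z)\succeq h^{-4}I$. Hence the $Q$-ball of radius $h^{-4}/4$ around each point of the flow lies in $\Omega$.

{\bf Third Step.} The Hessian of $f$ in a direction $e$ equals
\begin{align*}
\|(I+M)^{-1/2}M(e)(I+M)^{-1/2}\|_F^2+2\|(I+M)^{-1/2}(B_1(e)-M(e)Y)\|_F^2+w\|G(e)\|_F^2 .
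\end{align*}
So there is $L$ with $4h^4\le L\le h^{O(1)}$ such that $\nabla^2\phi\preceq LQ$ and $\|\nabla\phi\|_{Q^{-1}}\le L$ on $\Omega$. Let $k_0=\lceil2\tau^2L^3\rceil$ and $\alpha=\tau/k_0$, and choose $a$ with $h^a\ge k_0$.

The map $d\mapsto d-\alpha Q^{-1}\nabla\phi(d)$ is nonexpansive on $\Omega$ in the $Q$-norm. It sends $z(i\alpha)$ to within $\alpha^2L^2$ of $z((i+1)\alpha)$. By induction, $d_i\in\Omega$ and
\begin{align*}
\|d_i-z(i\alpha)\|_Q\le i\alpha(\alpha L^2+h^{-a})\le1/L
\end{align*}
for all $i\le k_0$. Thus $\phi(d_{k_0})\le\phi(d^*)+2$. Applying \eqref{eq:model} at $d_{k_0}$ and $d^*$ completes the proof.
\end{proof}

\subsection{Gradient Approximation from Sketches}

\begin{lemma}[Sketching a bilinear map]\label{lem:gate}
Suppose that
\begin{itemize}
\item $\sqrt N\le\theta\le N$ and $0<\xi<1$;
\item $\cT$ is a bilinear map between Euclidean spaces with $\sum_{i,j}\|\cT(e_i,e_j)\|_2^2\le2N$;
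\item $\|\cT(x,\cdot)\|_F^2\le\theta$ and $\|\cT(\cdot,x')\|_F^2\le\theta$ for all unit vectors $x,x'$.
\end{itemize}
Then there are Gaussian matrices $J,J'$ with $O(\theta/\xi^2)$ rows, a matrix $W$ with $O(N/\xi^2)$ columns, and an explicit map $\sigma$, such that for all fixed $x,x'$,
\begin{align*}
\Ex\|W\sigma(Jx,J'x')-\cT(x,x')\|_2^2\le\xi^2\|x\|_2^2\|x'\|_2^2 .
\end{align*}
Each column of $W$ is the value of $\cT$ on a row of $J$ and a row of $J'$.
\end{lemma}
\begin{proof}
Let $k=\lceil N/\theta\rceil\le2\theta$ and $q=\lceil12\theta/(k\xi^2)\rceil$. Let $J$ and $J'$ consist of $q$ blocks $J_j$ and $J'_j$, each with $k$ rows and independent $\mathcal N(0,1/k)$ entries. Our estimator is
\begin{align*}
\frac1q\sum_{j=1}^q\cT(J_j^\top J_jx,~J_j'^\top J'_jx').
\end{align*}
It has the required form with $\sigma=\frac1q(J_jx\otimes J'_jx')_{j\le q}$, and the dimensions $qk$ and $qk^2$ are as claimed.

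For unit vectors $x,x'$, write $J_j^\top J_jx=x+e$ and $J_j'^\top J'_jx'=x'+e'$. The vector $e$ has mean zero and covariance $(I+xx^\top)/k\preceq2I/k$. The same bound holds for $e'$, which is independent of $e$. So the errors $\cT(e,x')$, $\cT(x,e')$ and $\cT(e,e')$ have mean zero and are uncorrelated. Their second moments add up to at most $4\theta/k+8N/k^2\le12\theta/k$. Averaging over $j$ proves the lemma.
\end{proof}

We call one random copy of this estimator a \emph{gate} for $\cT$.

Using an estimate of $Q$, choose coordinates on $\R^m$ in which $\frac12I\preceq Q\preceq I$. Then $\|B(d)\|_F\le\|d\|_2$, and Lemma~\ref{lem:lev} gives
\begin{align}\label{eq:rows}
\frac12\sum_iM(e_i)^2\preceq\sum_iB(e_i)B(e_i)^\top\preceq O(N/\kappa)\,I.
\end{align}
For the columns we know only that $\Sigma':=\sum_iB(e_i)^\top B(e_i)$ has trace at most $m$. Compute an estimate of $\Sigma'$, and let $v_1,\dots,v_{r'}$ be its orthonormal eigenvectors with eigenvalue above $N/(2\sqrt\kappa)$. With $\Pi'=I-\sum_jv_jv_j^\top$, we have
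\begin{align}\label{eq:cols}
r'=O(\sqrt\kappa),\qquad\Pi'\Sigma'\Pi'\preceq(N/\sqrt\kappa)\,I .
\end{align}
Define four bilinear maps:
\begin{align*}
\cT_1(d,x)&=M(d)x,&\cT_2(d,x)&=B(d)^\top x,\\
\cT_3(x,x')&=M^*(xx'^\top),&\cT_4(x,x')&=B^*(xx'^\top\Pi').
\end{align*}
By \eqref{eq:rows}, Lemma~\ref{lem:gate} applies to $\cT_1,\cT_2,\cT_3$ with $\theta=\Theta(N/\kappa)$. By \eqref{eq:rows} and \eqref{eq:cols}, it applies to $\cT_4$ with $\theta=N/\sqrt\kappa$. In all four cases $W$ is streamed. So are the matrices $V_j$ defined by $V_jx=B^*(xv_j^\top)$, and
\begin{align}\label{eq:heavy}
B^*(xx'^\top)=\cT_4(x,x')+\sum_{j\le r'}\langle v_j,x'\rangle V_jx .
\end{align}

Algorithm~\ref{alg:grad} builds $\nu(d)$ from these maps. Its input $d$ enters only through gates and through Line~\ref{line:probe}. Line~\ref{line:filter} replaces the long Gaussian vector $\zeta$ by a vector $u$ of norm $h^{O(1)}$. This lets each of $x$ and $x'$ be the output of a single gate, which is needed for the space bound.

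\begin{algorithm}[!ht]\caption{One sample of $\nu(d)$. Here $\Lambda=h^5$, and every evaluation of a map $\cT_i$ uses a fresh gate with parameter $\xi$.}\label{alg:grad}
\begin{algorithmic}[1]
\Procedure{Solve}{$d,v$}
\State $z\gets0$; repeat $k$ times: $z\gets z+\Lambda^{-1}(v-z-\cT_1(d,z))$
\State \Return $z$
\EndProcedure
\Procedure{Sample}{$d$}
\State Draw standard Gaussian vectors $\zeta,\zeta'$; $z_0\gets M(d)\zeta$; $z_1\gets B_1(d)\zeta'$\label{line:probe}
\State $u\gets0$; repeat $k$ times: $u\gets u+\Lambda^{-2}\cT_1(d,z_0-\cT_1(d,u))$\label{line:filter}
\State $x\gets\cT_1(d,u)$; $x'\gets\cT_2(d,\textsc{Solve}(d,u))$; $z\gets\textsc{Solve}(d,z_1)$
\State \Return $\cT_3(z,z)+2\cT_4(x,x')+2\sum_{j\le r'}\langle v_j,x'\rangle V_jx$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:grad}
For every constant $a'$ there are $k,p,1/\xi\le h^{O(1)}$ such that the following holds for each fixed $d\in\Omega$. The average $\wh\nu$ of $p$ independent runs of $\textsc{Sample}(d)$ satisfies $\|\wh\nu-\nu(d)\|_2\le h^{-a'}$ with probability at least $1-h^{-a'}$.
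\end{lemma}
\begin{proof}
We choose $k$, $p$ and $\xi$ in this order. Each of three sources of error is allowed a third of the error and of the failure probability. On $\Omega$, the norms $\|d\|_2,\|M\|_F,\|B\|_F$ are at most $\Lambda$, and $\Lambda^{-1}I\preceq I+M\preceq\Lambda I$.

Suppose first that the gates are exact. Then $u=\chi(M)\zeta$ and $\textsc{Solve}(d,v)=\pi(M)v$, where
\begin{align*}
\chi(\lambda)=1-(1-\lambda^2/\Lambda^2)^k,\qquad\pi(\lambda)=\frac{1-(1-(1+\lambda)/\Lambda)^k}{1+\lambda}.
\end{align*}
On the spectrum of $M$ we have $0\le\chi\le1$, $0\le\pi\le\Lambda$, and
\begin{align*}
|\lambda|(1-\chi(\lambda)^2)\le2|\lambda|e^{-k\lambda^2/\Lambda^2}\le\Lambda/\sqrt k,\qquad
|\pi(\lambda)-(1+\lambda)^{-1}|\le\Lambda e^{-k/\Lambda^2}.
\end{align*}
By \eqref{eq:heavy}, the output is $2B^*(xx'^\top)+M^*(zz^\top)$, and
\begin{align*}
\Ex[xx'^\top]=M\chi(M)^2\pi(M)B,\qquad\Ex[zz^\top]=\pi(M)B_1B_1^\top\pi(M).
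\end{align*}
Comparing with \eqref{eq:nu}, the bias is $O(\Lambda^3/\sqrt k+\Lambda^4e^{-k/\Lambda^2})$. This is small enough for some $k=h^{O(1)}$.

For any matrices $Z,Z'$, we have $\Ex[\|Z\zeta\|_2^2\|Z'\zeta\|_2^2]\le3\|Z\|_F^2\|Z'\|_F^2$. So one output has second moment $O(\Lambda^8)$, and Chebyshev's inequality controls the sampling error for some $p=h^{O(1)}$.

Finally, consider the errors of the gates. By Markov's inequality, we may assume that $z_0,z_1$ have norm $h^{O(1)}$ in all $p$ runs. The two recurrences have linear parts $I-M^2/\Lambda^2$ and $I-(I+M)/\Lambda$, both of norm at most $1$. Hence all vectors derived from $z_0,z_1$ in the exact computation have norm $h^{O(1)}$.

Each gate is independent of its arguments. Except with probability $O(pk\xi)$, every gate therefore errs by at most $\sqrt\xi$ times the product of the norms of its arguments. As long as the computed vectors are within distance $1$ of the exact ones, this is $\sqrt\xi\,h^{O(1)}$. The recurrences do not amplify errors, so the $O(k)$ errors in each accumulate additively. By induction, all deviations are at most $\sqrt\xi\,h^{O(1)}$, with an exponent independent of $\xi$, provided this quantity is below $1$. A choice $1/\xi=h^{O(1)}$ finishes the proof.
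\end{proof}

\subsection{Gradient Descent Without the Stream}

\begin{lemma}[Long step]\label{lem:long}
If $c>0$ is a small enough absolute constant, there is a procedure \textsc{LongStep} that uses $\wt O(1)$ passes, $\wt O(N^2)$ words and polynomial time. With probability $1-1/\poly(n\log(1/\epsilon))$, it returns $y+d$ with $F(y+d)\le\min F+4$.
\end{lemma}
\begin{proof}
{\bf First Step: the iteration.} Let $a'=a+5$, with $a$ from Lemma~\ref{lem:gd}. Write $Q=Z^\top Z$ with $Z$ streamed. Apply Lemma~\ref{lem:ose} with $\delta=h^{-a'}$, and let
\begin{align*}
\wh Q=(\Psi Z)^\top\Psi Z,\qquad\Gamma=\sum_{0\le i\le O(\log h)}(I-\wh Q)^i ,
\end{align*}
with enough terms that $\|\Gamma-Q^{-1}\|=O(h^{-a'})$. We never form $\Gamma$. Multiplying it by a stored vector takes $O(\log h)$ passes and $\wt O(Nh^{O(1)})$ words.

Consider the sequence
\begin{align}\label{eq:iter}
d_0=0,\qquad d_{i+1}=(1-2\alpha)d_i-\alpha\Gamma g+\alpha\Gamma\wh\nu_i,
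\end{align}
where $\wh\nu_i$ is the estimator of Lemma~\ref{lem:grad} at $d_i$, with fresh randomness. We check that \eqref{eq:iter} is a sequence of the kind in Lemma~\ref{lem:gd}. By \eqref{eq:nu}, its error is
\begin{align*}
\varepsilon_i=(\Gamma-Q^{-1})(g-\nu(d_i))-\Gamma(\wh\nu_i-\nu(d_i)).
\end{align*}
If all earlier errors were at most $h^{-a}$, the proof of Lemma~\ref{lem:gd} places $d_i\in\Omega$ within $1/L$ of the flow. Then $\|\nabla\phi(d_i)\|_2=O(\sqrt h)$, so $g-\nu(d_i)=\nabla\phi(d_i)-2Qd_i$ has norm $O(h^3)$. Hence $\|\varepsilon_i\|_Q=O(h^{3-a'})\le h^{-a}$, except with probability $h^{-a'}$. By a union bound, $F(y+d_{k_0})\le\min F+4$ with probability at least $1/2$.

It remains to compute $d_{k_0}$ \emph{exactly} with few passes. The iteration uses $h^{O(1)}$ gates and Gaussian vectors $\zeta,\zeta'$, according to a fixed schedule. We draw all of them in advance. Storing the matrices $J,J'$ takes $N^2h^{O(1)}/\sqrt\kappa$ words.

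{\bf Second Step: templates.} A \emph{template} is a matrix of one of the following kinds.
\begin{enumerate}
\item[(a)] The matrix $W$ of a gate for $\cT_1$ or $\cT_2$.
\item[(b)] The column $\Gamma g$; or $\Gamma W$ for a gate for $\cT_3$ or $\cT_4$; or $\Gamma V_jW$ for $j\le r'$ and a gate for $\cT_1$.
\item[(c)] A template of kind (b), multiplied on the left by the matrix of one of the maps $d\mapsto M(d)\zeta$ or $d\mapsto B_1(d)\zeta'$.
\end{enumerate}
There are $h^{O(1)}$ templates of kind (a), and $\sqrt\kappa\,h^{O(1)}$ in total. Each has at most $Nh^{O(1)}$ columns. None depends on the iterates.

We represent a vector as $\sum_\gamma W_\gamma\sigma_\gamma$, where the $W_\gamma$ are templates, and we store only the coefficients $\sigma_\gamma$. From Algorithm~\ref{alg:grad} and \eqref{eq:iter}, we see inductively that:
\begin{itemize}
\item $d_i$ and $\Gamma\wh\nu_i$ use templates of kind (b);
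\item $z_0$ and $z_1$ use kind (c), and the vectors in the two recurrences use kinds (a) and (c);
\item $x$ and $x'$ each use one template of kind (a).
\end{itemize}

{\bf Third Step: tables.} Before iterating, we compute the following products whenever the dimensions match.
\begin{enumerate}
\item[(i)] Each matrix $J$ or $J'$ of a gate for $\cT_1$, $\cT_2$ or $\cT_3$, times each template.
\item[(ii)] Each matrix $J$ or $J'$ of a gate for $\cT_4$, and each row $v_j^\top$, times each template of kind (a).
\end{enumerate}
The total number of rows in these tables is at most
\begin{align*}
\Big(\frac N\kappa\cdot\sqrt\kappa+\frac N{\sqrt\kappa}+\sqrt\kappa\Big)h^{O(1)}=\frac N{\sqrt\kappa}\,h^{O(1)} .
\end{align*}
Each row is a stored vector multiplied by at most four factors, each of which is $\Gamma$, $g$ or a streamed matrix. We multiply from left to right, for all rows in parallel. This takes $O(\log h)$ passes and $\wt O(Nh^{O(1)})$ words per row, for a total of
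\begin{align}\label{eq:space}
\wt O\big(N^2h^{O(1)}/\sqrt\kappa\big)\quad\text{words.}
\end{align}

{\bf Fourth Step: simulation.} We now run \eqref{eq:iter} without reading the stream. Linear combinations act on the coefficients. Line~\ref{line:probe}, and multiplication by $\Gamma$ or $\Gamma V_j$, only move coefficients from one template to another.

A gate needs the sketches of its two arguments. These have the form $\sum_\gamma(JW_\gamma)\sigma_\gamma$ and are read from the tables. The tables (ii) suffice for $\cT_4$ and for the scalars $\langle v_j,x'\rangle$, because $x$ and $x'$ use only kind (a). The map $\sigma$ of Lemma~\ref{lem:gate} then gives the coefficient vector of the gate's output.

All coefficients together take $N\sqrt\kappa\,h^{O(1)}$ words, which is within \eqref{eq:space}. At the end we evaluate $d_{k_0}=\sum_\gamma W_\gamma\sigma_\gamma$ from right to left, with $O(\log h)$ more passes.

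The exponent in \eqref{eq:space} is an absolute constant. We choose $c$ so small that $h^{32}\le\kappa$ and \eqref{eq:space} is $\wt O(N^2)$. Finally, we repeat the procedure $\wt O(1)$ times, evaluate $F$ at each outcome with one pass, and return the best feasible outcome.
\end{proof}

\subsection{Smaller Space}

Here we combine the sketched Hessian of~\cite{syz23} with a block Krylov method, as in~\cite{o80}. The sketch allows many Hessian--vector products to share a pass, because each needs $\wt O(m)$ words rather than $n^2$.

\begin{proof}[Proof of Theorem~\ref{thm:space}]
Take $\cV_2=\{0\}$ and $s=0$ throughout. In each epoch, raise $t$ from $1$ to $2$ in $\lceil\sqrt n\rceil$ equal increments, calling \textsc{Center} after each. By \eqref{eq:telescope} with $\Phi=\ell$ and Lemma~\ref{lem:bounds}, this takes $O(\sqrt n)$ iterations. These iterations and the recovery of $\wh X$ use the estimate $\wt Q$ only to solve linear systems. So it suffices to compute $\wt Q^{-1}g$ with $O(1+m^2/n^2)$ passes and $\wt O(n^2)$ words.

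Let $k=\min\{m,\lceil n^2/m\rceil\}$ and $j_0=\lceil m/k\rceil$. We have $\wt Q=(\Psi Z)^\top\Psi Z$, where column $i$ of $\Psi Z$ has length $\wt O(m)$ and can be computed when $A_i$ arrives. Thus two passes and $\wt O(n^2)$ words suffice to multiply $\wt Q$ by $O(k)$ vectors.

For $\Theta\in\R^{m\times k}$, let $\mathcal K_j$ be the span of the columns of $\Theta,\wt Q\Theta,\dots,\wt Q^{j-1}\Theta$. We claim that $\mathcal K_{j_0}$ is $\wt Q$-invariant for almost every $\Theta$. If the eigenvalues of $\wt Q$ have multiplicities $\mu_i$, then always
\begin{align*}
\dim\mathcal K_j\le m':=\sum_i\min\{\mu_i,k\}.
\end{align*}
List $\min\{\mu_i,k\}$ orthonormal eigenvectors for each eigenvalue consecutively. Deal the list cyclically into $k$ groups, and let the columns of $\Theta$ be the sums of the groups. Each group has at most $j_0$ vectors, with distinct eigenvalues. By invertibility of Vandermonde matrices, $\dim\mathcal K_{j_0}=m'$ for this $\Theta$. So some $m'\times m'$ minor is a nonzero polynomial in $\Theta$, and the claim follows.

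The block Lanczos recurrence in the $\wt Q$-inner product generates a $\wt Q$-orthonormal basis of $\mathcal K_{j_0}$ in blocks $O_1,\dots,O_{j_0}$ of at most $k$ columns. It obtains $O_{j+1}$ by orthogonalizing $\wt QO_j$ against $O_j$ and $O_{j-1}$, discarding dependent columns. So it stores $O(1)$ blocks and takes $O(j_0)$ passes. For the first column $x$ of $\Theta$, invariance gives $\wt Q^{-1}x=\sum_jO_jO_j^\top x$, which we accumulate along the way.

Run this once with a Gaussian $\Theta$, and once with $g$ added to its first column. Both runs succeed almost surely, and the difference of their results is $\wt Q^{-1}g$.
\end{proof}

\end{document}
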